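# Short Proofs of the Limit Theorems for Time-Varying Multivariate Causal Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Peng, Wu and Yan (2022) state a central limit theorem and a Gumbel limit theorem for the local linear QMLE of a time-varying causal process with infinite memory. We obtain both from one expansion around the exact martingale score, without appeal to any strong approximation theorem. The central limit theorem is proved in full. The Gumbel limit is proved for all moment and decay exponents for which the original statement is true, under weaker conditions on the memory and the bandwidth. For the remaining exponents we give a counterexample.

## 1 Introduction

Locally stationary models let the dynamics of a time series drift while keeping local inference possible. Gao, Peng, Wu and Yan (2022, hereafter GPWY) study the $m$-dimensional model

$$x_t=\mu(z_{t-1};\theta_t)+H(z_{t-1};\theta_t)\varepsilon_t,\qquad z_t=(x_t,x_{t-1},\ldots),\qquad \theta_t=\theta(\tau_t\vee0),\quad \tau_t=t/T. \tag{1.1}$$

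Here $\mu$ and $H$ are known, the curve $\theta:[0,1]\to\mathbb R^d$ is unknown, and $x_1,\ldots,x_T$ are observed. For $t\le0$ the process is stationary. Their main results are a point-wise limit (their Theorem 2.1) and a simultaneous limit (their Theorem 2.2). All statements attributed to GPWY refer to the arXiv version of June 2022.

Their proofs follow Karmakar, Richter and Wu (2022). They combine Markov approximations, discretizations in time and parameter, a concentration inequality of Zhang and Wu (2017), and the Gaussian approximation of Wu and Zhou (2011). Related point-wise results are due to Bardet, Doukhan and Wintenberger (2022), for undersmoothed local constant estimators, and to Kristensen and Lee (2019), who allow local polynomials but leave an $o_P(h^2)$ term in the bias.

The present proof makes three simplifications.

1. One induction gives all the required facts on dependence and stationary approximation.
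2. One expansion serves both theorems. It needs no first-order condition for the slope.
3. The score is compared with Brownian motion only over stretches as long as the smoothing window. There a crude coupling of independent blocks suffices, because its errors are martingale differences with small variance.

Besides textbook facts, we use only Freedman's inequality and the classical extreme value theorem for stationary Gaussian processes. Both are stated in Appendix B.2.

Several ingredients are borrowed. Centering at the score of the actual process, and treating the innovation as a separate argument, come from Kristensen and Lee (2019). The contraction argument goes back to Doukhan and Wintenberger (2008), and the projection argument to Wu (2005, 2007). Blockwise coupling is due to Berkes and Philipp (1979). Resampling the past of each block and coupling in Wasserstein distance appear in Mies and Steland (2023).

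Section 2 states the results and Section 3 concludes. Appendix A proves the results, using the lemmas of Appendix B.

Throughout, $|\cdot|$ is the Euclidean or spectral norm, $\|X\|_p=(E|X|^p)^{1/p}$, and $|z|_\omega=\sum_{j\ge1}\omega_j|z_j|$. Gradients are taken in the parameter. Positive constants $C,c$ may change from line to line, and $\mathcal F_t=\sigma(\varepsilon_i:i\le t)$. For a kernel $K$ and bandwidth $h$, put

$$n=Th,\quad L=\log T,\quad u_t=\frac{\tau_t-\tau}{h},\quad \langle X_t\rangle=\frac1n\sum_{t=1}^TK(u_t)X_t,\quad \tilde c_j=\int u^jK,\quad \tilde v_0=\int K^2 .$$

## 2 Estimation and Asymptotics

### 2.1 Stationary Approximation

**Assumption 1.**

1. The $\varepsilon_t$ are i.i.d. with mean zero, covariance $I_m$, and $\|\varepsilon_t\|_r<\infty$ for some $r\ge6$.
2. For each $\vartheta$ there are nonnegative sequences $\alpha(\vartheta),\beta(\vartheta)$ with
$$|\mu(z;\vartheta)-\mu(z';\vartheta)|\le|z-z'|_{\alpha(\vartheta)},\qquad |H(z;\vartheta)-H(z';\vartheta)|\le|z-z'|_{\beta(\vartheta)}.$$
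Put $a_j=\alpha_j+\|\varepsilon_1\|_r\beta_j$ and $\Theta_r=\{\vartheta\in\Theta:\sum_ja_j(\vartheta)<1\}$, with $\Theta$ compact.
3. The curve $\theta$ is $C^3$ and lies in the interior of $\Theta_r$. For some $s>0$, $\sup_\tau a_j(\theta(\tau))=O(j^{-2-s})$.

**Assumption 2.** Each $F\in\{\mu,H\}$ is twice continuously differentiable in $\vartheta$. There are nonnegative sequences $\chi,\chi'$, with $\chi_j=O(j^{-2-s})$ and $\sum_j\chi_j'<\infty$, such that on $\Theta_r$

$$|\nabla^iF(z;\vartheta)-\nabla^iF(z;\vartheta')|\le C|\vartheta-\vartheta'|(1+|z|_{\chi'})\quad(i=0,1,2),$$
$$|\nabla^iF(z;\vartheta)-\nabla^iF(z';\vartheta)|\le|z-z'|_\chi\quad(i=1,2).$$

These conditions follow from Assumptions 1, 2 and 4 of GPWY. The added $1$ accommodates intercepts.

**Proposition 2.1.** *Let Assumptions 1–2 hold.*

1. *With the parameter frozen at $\theta(\tau)$, equation (1.1) has a stationary causal solution $\tilde x_t(\tau)$, with past $\tilde z_t(\tau)$. Both $\|\tilde x_t(\tau)\|_r$ and $\|x_t\|_r$ are uniformly bounded.*
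2. *Let $x_t,x_t'$ be $L^r$-bounded causal solutions with parameters $\theta_t,\theta_t'$ on the curve. Suppose they share their innovations after time $t_0$, each being independent of the joint past. Then*
$$\|x_t-x_t'\|_r\le C\{1+(t-t_0)_+\}^{-1-s/2}+C\max_{t_0<i\le t}|\theta_i-\theta_i'|. \tag{2.1}$$

### 2.2 Estimation

Let $z_t^c=(x_t,\ldots,x_1,0,\ldots)$ and

$$\ell(x,z;\vartheta)=-\tfrac12\big|H(z;\vartheta)^{-1}(x-\mu(z;\vartheta))\big|^2-\log|\det H(z;\vartheta)|,\qquad \ell_t(\vartheta)=\ell(x_t,z_{t-1}^c;\vartheta).$$

The estimator $\hat\theta(\tau)$ is the first component of a maximizer $\hat\eta$ of

$$\mathcal L_\tau(\eta)=\langle\ell_t(\eta_1+\eta_2u_t)\rangle,\qquad \eta\in\Theta_r\times h\Theta^{(1)},$$

where $\Theta^{(1)}$ is compact.

**Assumption 3.** The eigenvalues of $HH^\top$ are bounded away from zero, uniformly in $z$ and $\vartheta\in\Theta_r$. If $\mu$ and $HH^\top$ take the same values at $(\tilde z_0(\tau);\vartheta)$ and $(\tilde z_0(\tau);\theta(\tau))$ almost surely, then $\vartheta=\theta(\tau)$.

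**Assumption 4.** $K$ is a symmetric probability density supported on $[-1,1]$ and Lipschitz there. Also $h\to0$ and $Th\to\infty$.

These correspond to Assumptions 3 and 5 of GPWY. We make explicit the conventions on which their statements and proofs also rely.

- Identification refers to $HH^\top$, since the likelihood sees nothing else of $H$. If $\Theta_r$ is not closed, it also covers limit points, to which $\mu$ and $H$ extend by continuity.
- The criterion is evaluated only where the assumptions hold, so admissible lines $\eta_1+\eta_2u$, $|u|\le1$, stay in $\Theta_r$.
- The true slope is admissible: $\theta^{(1)}(\tau)\in\Theta^{(1)}$.
- Matrices that are inverted are nonsingular. In uniform statements this holds on all of $[0,1]$.

Let $\Sigma(\tau)=E\nabla^2\ell$ and $\Omega(\tau)=E\nabla\ell\,\nabla\ell^\top$, both evaluated at $(\tilde x_1(\tau),\tilde z_0(\tau);\theta(\tau))$. Put $\Sigma_\theta=\Sigma^{-1}\Omega\Sigma^{-1}$.

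**Theorem 2.1.** *Let Assumptions 1–4 hold.*

1. *If $Th^7\to0$, then for each $\tau\in(0,1)$,*
$$\sqrt{Th}\,\big(\hat\theta(\tau)-\theta(\tau)-\tfrac12h^2\tilde c_2\theta^{(2)}(\tau)\big)\to_DN(0,\tilde v_0\Sigma_\theta(\tau)).$$
2. *If $\varepsilon_t$ is Gaussian, then $\Omega=-\Sigma$, so $\Sigma_\theta=\Omega^{-1}$.*

Both this theorem and the next rest on the following expansion. Put

$$\xi_t=\nabla\ell(x_t,z_{t-1};\theta_t),\qquad S_j(\tau)=\langle u_t^j\xi_t\rangle .$$

We treat two cases at once: $\mathcal T=\{\tau\}$ with $N=n$, and $\mathcal T=[h,1-h]$ with $N=T$. Let $S^*=\sup_{\mathcal T}(|S_0|+|S_1|)$.

**Proposition 2.2.** *Let Assumptions 1–4 hold and $N^{\max(1/2,\,4/r)}=o(n)$, which is automatic in the first case. Then*

$$\sup_{\mathcal T}\big|\hat\theta-\theta-\tfrac12h^2\tilde c_2\theta^{(2)}+\Sigma^{-1}S_0\big|=O_P(1)\Big\{(S^*+h^2)\Big(S^*+h+\frac{\sqrt N}n\Big)+\frac1n\Big\}.$$

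### 2.3 Inference

Let $\mathbf C$ be a $k\times d$ matrix of rank $k$, and put $\Sigma_{\mathbf C}=\mathbf C\Sigma_\theta\mathbf C^\top$. Define

$$B(S)=\sqrt{2\log S}+\frac{\log C_K+\frac{k-1}2\log\log S-\log2}{\sqrt{2\log S}},\qquad C_K=\frac{\{\int|K^{(1)}|^2/(\tilde v_0\pi)\}^{1/2}}{\Gamma(k/2)}.$$

This centering presupposes $K(\pm1)=0$. A jump at the endpoints changes it (Bickel and Rosenblatt, 1973), and for the uniform kernel it is undefined.

**Theorem 2.2.** *Let Assumptions 1–4 hold, with $K(\pm1)=0$. Suppose that $Th^7\log T\to0$ and*

$$\frac{(\log T)^2}{T^{\nu_*}h}\to0,\qquad \nu_*=\min\Big\{\frac12,\,1-\frac4r\Big\}. \tag{2.2}$$

*Then, for every real $u$,*

$$\Pr\Big(\sqrt{\tfrac{Th}{\tilde v_0}}\sup_{\tau\in[h,1-h]}\Big|\Sigma_{\mathbf C}^{-1/2}\mathbf C\big\{\hat\theta-\theta-\tfrac12h^2\tilde c_2\theta^{(2)}\big\}(\tau)\Big|-B(1/h)\le\frac u{\sqrt{2\log(1/h)}}\Big)\to e^{-2e^{-u}}.$$

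GPWY require the faster decay $\sup_\tau a_j(\theta(\tau))=O(j^{-3-s})$. In place of (2.2) they assume

$$\frac{(\log T)^4}{T^\nu h}\to0,\qquad \nu=\frac12-\frac{r-6}{4rs/3+2r-4}\le\frac12 .$$

If $\nu\le1-4/r$, as is always the case for $r\ge8$, Theorem 2.2 contains their theorem. If $\nu>1-4/r$, as happens for $r=6$, their theorem is false: take $1-4/r<\kappa<\nu$ in the next proposition.

### 2.4 An Example

**Proposition 2.3.** *Let $6\le r<8$, $1-4/r<\kappa<1/2$ and $h=T^{-\kappa}$. There is a scalar model with one lag and constant $\theta$, satisfying Assumptions 1–5 of GPWY with this $r$ and every $s$, such that for some $c>0$*

$$\Pr\Big(\sqrt{Th}\sup_{\tau\in[h,1-h]}|\hat\theta(\tau)-\theta(\tau)|\ge T^c\Big)\to1 .$$

The cause is a single large innovation, a familiar obstacle to uniform kernel estimation (compare Mack and Silverman, 1982).

## 3 Conclusions

The point-wise theorem needs only a contraction estimate, a law of large numbers and the martingale central limit theorem. The simultaneous theorem needs, in addition, a blockwise coupling with any polynomial gain. For $6\le r<8$ the exponent in (2.2) cannot be improved. We have not tried to find the best power of the logarithm.

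## Appendix A

### A.1 Technical Tools

**Reductions.** Replacing $r$ by $\min(r,8)$, with the same parameter set, preserves the contraction property and (2.2). So assume $6\le r\le8$.

Integrate the last bound of Assumption 2 along segments from $\theta(\tau)$. On a ball around this point, the Lipschitz coefficients of $\mu$ and $H$ increase by at most $C|\vartheta-\theta(\tau)|\chi_j$. Finitely many small balls cover the curve. After enlarging $\chi$, we may therefore assume

$$\sum_ja_j(\vartheta)\le\rho<1,\qquad a_j(\vartheta)\le\chi_j \tag{A.1}$$

on the $\delta_0$-neighbourhood $\mathcal N\subset\operatorname{int}\Theta_r$ of the curve, for some $\delta_0>0$.

Put $W(z)=1+|z|_{\chi+\chi'}$, $W_t=W(z_{t-1})$ and $\bar W=W(z)+W(z')$. By Assumptions 1–3, $|H^{-1}|\le C$, and $\mu$, $H$ and their first two derivatives are $O(W)$ on $\Theta_r$.

**Derivatives of the likelihood.** Let $e=H^{-1}(x-\mu)$, $g_i=H^{-1}\partial_i\mu$, $A_i=H^{-1}\partial_iH$ and $\bar A_i=A_i+A_i^\top$. Since $\partial_ie=-(A_ie+g_i)$,

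$$\begin{aligned}\partial_i\ell&=e^\top g_i+e^\top A_ie-\operatorname{tr}A_i,\\ \partial_j\partial_i\ell&=-(A_je+g_j)^\top(g_i+\bar A_ie)+e^\top\partial_jg_i+e^\top(\partial_jA_i)e-\operatorname{tr}\partial_jA_i .\end{aligned} \tag{A.2}$$

At the true parameter and the full past, $e=\varepsilon_t$. Hence $\xi_t$ is a martingale difference, and

$$-\Sigma_{ij}=E\{g_i^\top g_j+\tfrac12\operatorname{tr}(\bar A_i\bar A_j)\}. \tag{A.3}$$

Thus $-\Sigma$ is a Gram matrix, and it is positive definite because it is nonsingular. We also write

$$J_t=\nabla^2\ell(x_t,z_{t-1};\theta_t),\qquad V_t=E(\xi_t\xi_t^\top\mid\mathcal F_{t-1}),\qquad U_t=(1+|\varepsilon_t|)^2W_t^4 .$$

### A.2 Proofs of the Main Results

**Proof of Proposition 2.1.** (1) By (A.1), the frozen recursion is a $\rho$-contraction on stationary causal processes in $L^r$. It therefore has a fixed point, of norm at most $C/(1-\rho)$. The bound for $x_t$ follows by induction from $\|x_t\|_r\le C+\rho\sup_{i<t}\|x_i\|_r$.

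(2) Let $d_i=\|x_i-x_i'\|_r$, let $D=\sup_i d_i$, and let $\kappa$ be the maximum in (2.1). For $t_0<i\le t$,

$$d_i\le\sum_ja_j(\theta_i)d_{i-j}+C\kappa .$$

Put $w(j)=(1+\lambda j_+)^{1+s/2}$, so that $w(i)\le w(j)w(i-j)$. For small $\lambda>0$, dominated convergence gives

$$\sum_ja_j(\theta_i)w(j)\le\rho+\sum_j\chi_j(w(j)-1)\le1 .$$

The bound $d_i\le D/w(i-t_0)+C\kappa/(1-\rho)$ is trivial for $i\le t_0$. The two displays propagate it up to $i=t$. ∎

**Proof of Proposition 2.2.** All estimates are uniform over $\mathcal T$. By Lemmas B.1 and B.2(1), for every fixed $w$ of bounded variation,

$$\frac1n\sum_{|u_t|\le1}w(u_t)\big(J_t-\Sigma(\tau),\,V_t-\Omega(\tau)\big)=O_P\Big(h+\frac{\sqrt N}n\Big),\qquad \frac1n\sum_{|u_t|\le1}U_t=O_P(1). \tag{A.4}$$

*Consistency.* Let $\Lambda(\tau,\vartheta)=E\ell(\tilde x_1(\tau),\tilde z_0(\tau);\vartheta)$. For fixed $\vartheta\in\Theta_r$, Lemmas B.1 and B.2(2) give $\langle\ell_t(\vartheta)\rangle=\Lambda(\tau,\vartheta)+o_P(1)$. Truncation shifts the mean by only $O(n^{-1}\sum_{t\le2n+1}\sum_{j\ge t}\omega_j)=o(1)$. Also

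$$|\mathcal L_\tau(\eta)-\langle\ell_t(\vartheta)\rangle|\le C(|\eta_1-\vartheta|+h)\langle U_t\rangle .$$

A finite net in $\Theta_r$ now yields $\sup_\eta|\mathcal L_\tau(\eta)-\Lambda(\tau,\eta_1)|=o_P(1)$.

The function $\Lambda$ is uniformly Lipschitz in $\vartheta$ and continuous in $\tau$. It is thus jointly continuous on $[0,1]\times\overline{\Theta}_r$. The difference $\Lambda(\tau,\theta(\tau))-\Lambda(\tau,\vartheta)$ is the expected Kullback–Leibler divergence between the two Gaussian laws $N(\mu,HH^\top)$. By Assumption 3 it is positive for $\vartheta\ne\theta(\tau)$.

The point $\eta^*=(\theta(\tau),h\theta^{(1)}(\tau))$ is admissible for large $T$. Compactness therefore gives $\Delta:=\hat\eta-\eta^*=o_P(1)$.

*Expansion.* For $v\in[0,1]$, the line with coefficients $\eta^*+v\Delta$ differs from $\theta_t$ by

$$\delta_t(v)=v(\Delta_1+\Delta_2u_t)-\tfrac12h^2\theta^{(2)}(\tau)u_t^2+O(h^3).$$

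For $j=0,1$ put $\Phi_j(v)=\langle u_t^j\nabla\ell_t(\theta_t+\delta_t(v))\rangle$. Lemma B.2(3), (A.4) and $\langle u_t^i\rangle=\tilde c_i+O(1/n)$ give

$$\Phi_j(v)=S_j+\Sigma(\tau)\big\{v\tilde c_j\Delta_1+v\tilde c_{j+1}\Delta_2-\tfrac12h^2\tilde c_{j+2}\theta^{(2)}(\tau)\big\}+O_P(1)\mathcal R, \tag{A.5}$$

where $\mathcal R=(|\Delta|+h^2)(|\Delta|+h+\sqrt N/n)+1/n$.

Since $\tilde c_0=1$, $\tilde c_1=0$, $\tilde c_2>0$ and $\Sigma$ is negative definite,

$$0\le\mathcal L_\tau(\hat\eta)-\mathcal L_\tau(\eta^*)=\int_0^1(\Delta_1^\top\Phi_0+\Delta_2^\top\Phi_1)\,dv\le-c|\Delta|^2+O_P(1)|\Delta|(S^*+h^2+\mathcal R).$$

Now $\mathcal R=o_P(1)(|\Delta|+h^2)+1/n$, so $|\Delta|=O_P(1)(S^*+h^2+1/n)$.

With probability tending to one, the fitted line lies in the interior of $\Theta_r$. The first-order condition in $\eta_1$ then reads $\Phi_0(1)=0$. Substituting this and the bound on $|\Delta|$ into (A.5) proves the claim. ∎

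**Proof of Theorem 2.1.** (1) Orthogonality of the $\xi_t$ gives $S^*=O_P(n^{-1/2})$. After multiplication by $\sqrt n$, the remainder in Proposition 2.2 is $O_P(n^{-1/2}+h+\sqrt{Th^7})=o_P(1)$.

The martingale sum $\sqrt nS_0=n^{-1/2}\sum_tK(u_t)\xi_t$ has conditional covariance

$$n^{-1}\sum_tK(u_t)^2V_t\to_P\tilde v_0\Omega(\tau)$$

by (A.4). The third absolute moments of its terms sum to $O(n^{-1/2})$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) and the Cramér–Wold device finish the proof.

(2) By (A.2), the $i$th score is $\varepsilon^\top g_i+\frac12(\varepsilon^\top\bar A_i\varepsilon-\operatorname{tr}\bar A_i)$. For Gaussian $\varepsilon$, the conditional covariance of the $i$th and $j$th scores is $g_i^\top g_j+\frac12\operatorname{tr}(\bar A_i\bar A_j)$. Compare with (A.3). ∎

**Proof of Theorem 2.2.** By (2.2), $T^{4/r}L^2=o(n)$. Since $\xi_t$ is bounded in $L^{r/2}$, we have $\max_t|\xi_t|=O_P(T^{2/r})$. By (A.4), its conditional variances sum to $O_P(n)$, uniformly over windows. Lemma B.3 with $y=\sqrt n$ gives

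$$\max_{|I|\le2n+1}\Big|\sum_{t\in I}\xi_t\Big|=O_P(\sqrt nL), \tag{A.6}$$

where $I$ runs over intervals. Summation by parts yields $S^*=O_P(L/\sqrt n)$. After multiplication by $\sqrt{nL}$, the remainder in Proposition 2.2 is therefore

$$O_P\big(L^{3/2}h+L^{3/2}(Th^2)^{-1/2}+(Th^7L)^{1/2}\big)=o_P(1).$$

Put $M(\tau)=-\Sigma_{\mathbf C}^{-1/2}\mathbf C\Sigma^{-1}(\tau)$ and $\zeta_t=M(\tau_t)\xi_t$. The function $M$ is Lipschitz by Lemma B.1, and $M\Omega M^\top=I_k$. The weights $K(u_t)\{M(\tau)-M(\tau_t)\}$ have total variation $O(h)$. Hence (A.6) gives, uniformly in $\tau$,

$$\sqrt nM(\tau)S_0(\tau)=n^{-1/2}\sum_tK(u_t)\zeta_t+O_P(hL).$$

Take the Brownian motion $\mathbb B$ of Lemma B.5. Integration by parts gives, again uniformly,

$$n^{-1/2}\sum_tK(u_t)\zeta_t=n^{-1/2}\int K\Big(\frac{v-T\tau}n\Big)\,d\mathbb B(v)+O_P(1/L).$$

By Brownian scaling, the normalized supremum in the theorem is thus within $o_P(L^{-1/2})$ of a variable distributed as $\sup_{1\le a\le1/h-1}|Z(a)|$, where

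$$Z(a)=\tilde v_0^{-1/2}\int K(v-a)\,d\mathbb B(v).$$

The coordinates of $Z$ are independent stationary Gaussian processes. Because $K$ is Lipschitz on $\mathbb R$, their correlation function satisfies

$$\varrho(a)=1-\frac1{2\tilde v_0}\int\{K(v+a)-K(v)\}^2dv=1-\frac{a^2}{2\tilde v_0}\int|K^{(1)}|^2+o(a^2).$$

Moreover $\varrho(a)<1$ for $a\ne0$, and $\varrho(a)=0$ for $|a|\ge2$. Apply Lemma B.7, noting that $\log(1/h)\le L$ and $B(1/h-2)-B(1/h)=O(h)$. ∎

**Proof of Proposition 2.3.** Choose $a$ with $r<a<4/(1-\kappa)$. Let $\varepsilon_t$ be symmetric, with $\Pr(|\varepsilon_t|>x)=(x_0/x)^a$ for $x\ge x_0=\sqrt{1-2/a}$. It has variance one. Take the Epanechnikov kernel and

$$\mu=0,\quad H(z;\vartheta)=1+\vartheta\min(|z_1|/x_0,1),\quad \Theta=[0,\delta],\quad \Theta^{(1)}=[-1,1],\quad \theta\equiv\delta/2,$$

where $\delta\|\varepsilon_1\|_r<x_0$. Then $x_t=\sigma\varepsilon_t$ with $\sigma=1+\delta/2$. Since $|x_t|\ge x_0$, we have $H(z_{t-1}^c;\vartheta)=1+\vartheta$ for $t\ge2$. The assumptions are immediate, and $\Sigma,\Omega\ne0$.

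Let $t^*$ maximize $\varepsilon_t^2$ over $[T/4,3T/4]$, and put $\tau=t^*/T$. With probability tending to one, $\varepsilon_{t^*}^2\ge T^{2/a}/L$.

The variables $\varepsilon_t^2\wedge\sqrt n$ are i.i.d., with bounded variance and mean $1-O(n^{-1/2})$. Lemma B.3 with $y=\sqrt n$ shows that their kernel averages equal $1+O_P(L/\sqrt n)$ uniformly. Consequently

$$\sqrt n(\langle\varepsilon_t^2\rangle-1)\ge K(0)\varepsilon_{t^*}^2/\sqrt n-O_P(L).$$

Since $2/a>(1-\kappa)/2$, the right side exceeds a positive power of $T$ with probability tending to one.

If $|\hat\theta(\tau)-\delta/2|\ge\delta/4$, there is nothing to prove. Otherwise the first-order condition in $\eta_1$ holds. As $|\hat\eta_2|\le h$, it gives

$$(1+\hat\theta(\tau))^2=\sigma^2\langle\varepsilon_t^2\rangle\{1+O(h+1/n)\}.$$

Finally $\sqrt nh\to0$ because $\kappa>1/3$, and the claim follows. ∎

## Appendix B

### B.1 Preliminary Lemmas

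Let $\vartheta,\vartheta'$ range over the curve, and let $q\in\{3,4\}$. Say that $f(e,z,\vartheta)$ has *degree $q$*, with summable weights $\omega$, if $|f|\le C(1+|e|)^2W(z)^q$ and

$$|f(e,z,\vartheta)-f(e,z',\vartheta')|\le C(1+|e|)^2\bar W^{q-1}\big(|z-z'|_\omega+\bar W|\vartheta-\vartheta'|\big).$$

Write $f_t=f(\varepsilon_t,z_{t-1},\theta_t)$ and $\bar f(\tau)=Ef(\varepsilon_1,\tilde z_0(\tau),\theta(\tau))$.

**Lemma B.1.** *Let $f$ have degree $q$, and put $p=\min(2,r/q)$.*

1. *For fixed $w$ of bounded variation,*
$$\sup_{\mathcal T}\Big|\sum_{|u_t|\le1}w(u_t)(f_t-Ef_t)\Big|=O_P(N^{1/p}).$$
*Here $f$ may depend on $t$, provided its constants and weights do not.*
2. *The function $\bar f$ is Lipschitz, and $|Ef_t-\bar f(\tau)|\le C(h+1/n+\sum_{j>n}\omega_j)$ for $|u_t|\le1$.*

**Lemma B.2.**

1. *We have $\xi_t=G(z_{t-1},\theta_t)\psi(\varepsilon_t)$, where $\psi(e)=(e,\operatorname{vec}(ee^\top-I_m))$ and, for parameters in $\mathcal N$,*
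$$|G|\le CW,\qquad |G(z,\vartheta)-G(z',\vartheta')|\le C\bar W\big(|z-z'|_\chi+\bar W|\vartheta-\vartheta'|\big). \tag{B.1}$$
*In particular $\|\xi_t\|_{r/2}\le C$. Both $J_t$ and $V_t$ have degree 3 with weights $\chi$, and $U_t$ has degree 4.*
2. *On $\Theta_r$, $|\ell_t(\vartheta)-\ell_t(\vartheta')|\le C|\vartheta-\vartheta'|U_t$. For fixed $\vartheta$, both $\ell_t(\vartheta)$ and $\ell(x_t,z_{t-1};\vartheta)$ have degree 3 with weights $\omega=\chi+a(\vartheta)$. They differ in $L^1$ by $O(\sum_{j\ge t}\omega_j)$.*
3. *There are $R_t\ge0$ with $\sum_tER_t\le C$ such that, for all $|\delta|\le\delta_0$,*
$$|\nabla\ell_t(\theta_t+\delta)-\xi_t-J_t\delta|\le C|\delta|^2U_t+R_t .$$

**Lemma B.3.** *Let $D_1,\ldots,D_T$ be martingale differences of fixed dimension, and let $I$ range over a given family of intervals. Suppose that, for deterministic $y$ and $v$,*

$$\max_t|D_t|=O_P(y),\qquad \max_I\sum_{t\in I}E(|D_t|^2\mid\text{past})=O_P(v).$$

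*Then $\max_I|\sum_{t\in I}D_t|$ is $O_P(yL)$ if $v\le y^2$. It is $O_P(y)$ if $v\le y^2T^{-c}$ for some $c>0$.*

The next two lemmas assume the conditions of Theorem 2.2, with $M$ and $\zeta_t$ as in its proof.

**Lemma B.4.** *Let $\zeta_t'=M(\tau)G(\tilde z_{t-1}(\tau),\theta(\tau))\psi(\varepsilon_t)$. Then $X=b^{-1/2}\sum_{t=1}^b\zeta_t'$ can be coupled with $Y\sim N(0,I_k)$ so that $\|X-Y\|_2\le Cb^{-1/36}$, uniformly in $\tau$.*

**Lemma B.5.** *On an enlarged probability space there is a standard $k$-dimensional Brownian motion $\mathbb B$ such that*

$$\sup_{0\le v\le v'\le T,\ v'-v\le2n}\Big|\sum_{v<t\le v'}\zeta_t-\mathbb B(v')+\mathbb B(v)\Big|=O_P(\sqrt n/L).$$

### B.2 Secondary Lemmas

**Lemma B.6** (Freedman, 1975). *For real square-integrable martingale differences $D_t$ and $x,y,v>0$,*

$$\Pr\Big(\sum_tD_t\ge x,\ \max_tD_t\le y,\ \sum_tE(D_t^2\mid\text{past})\le v\Big)\le\Big(\frac{ev}{xy}\Big)^{x/y}.$$

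This follows from Freedman's supermartingale inequality applied to $(D_t\wedge y)/y$.

**Lemma B.7** (Tan and Hashorva, 2013). *Let $Z$ consist of $k$ independent copies of a continuous, centered, stationary Gaussian process with unit variance and correlation $\varrho$. Suppose that $\varrho(a)=1-\lambda a^2/2+o(a^2)$ at zero with $\lambda>0$, that $\varrho(a)<1$ for $a\ne0$, and that $\varrho(a)\log a\to0$ at infinity. Define $B$ as in Section 2.3, with $C_K=\sqrt{\lambda/\pi}/\Gamma(k/2)$. Then, as $S\to\infty$,*

$$\Pr\Big(\sqrt{2\log S}\,\big\{\sup_{[0,S]}|Z|-B(S)\big\}\le u\Big)\to e^{-2e^{-u}}.$$

This is the case $\alpha=2$ of the form displayed in Ling and Tan (2015, (5)–(6)), with Pickands constant $\pi^{-1/2}$ and time rescaled by $\sqrt{\lambda/2}$.

### B.3 Proofs of Preliminary Lemmas

**Proof of Lemma B.1.** Let $z,z'$ be $L^r$-bounded and independent of $\varepsilon_t$. Hölder's inequality gives

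$$\|f(\varepsilon_t,z,\vartheta)-f(\varepsilon_t,z',\vartheta')\|_p\le C\sum_j\omega_j\|z_j-z_j'\|_r+C|\vartheta-\vartheta'|. \tag{B.2}$$

(1) Replace $\varepsilon_{t-l}$ by an independent copy. By (2.1) and (B.2), this changes $f_t$ in $L^p$ by at most $\phi_l$, where

$$\phi_0=C,\qquad \phi_l=C\sum_{j\le l}\omega_j(1+l-j)^{-1-s/2}\quad(l\ge1).$$

As a convolution of summable sequences, $(\phi_l)$ is summable.

Let $P_i=E(\cdot\mid\mathcal F_i)-E(\cdot\mid\mathcal F_{i-1})$. Then $f_t-Ef_t=\sum_{l\ge0}P_{t-l}f_t$, and $\|P_{t-l}f_t\|_p\le\phi_l$ by Jensen's inequality. For fixed $l$ these terms are martingale differences in $t$. By Burkholder's inequality, their maximal partial sum over the $O(N)$ relevant times has $L^p$ norm at most $CN^{1/p}\phi_l$. Sum over $l$, and then sum by parts in $t$.

(2) For the Lipschitz property, apply (2.1) to two frozen processes, let $t_0\to-\infty$, and use (B.2). Next, (2.1) with $t_0=t-2\lceil n\rceil$ gives $\|x_{t-j}-\tilde x_{t-j}(\tau)\|_r\le C(h+1/n)$ for $j\le n$. Use (B.2) again. ∎

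**Proof of Lemma B.2.** (1) Collect $g_i,A_i,\partial_jg_i,\partial_jA_i$ as polynomials in the array

$$Q=(H^{-1}\partial_i\mu,\ H^{-1}\partial_iH,\ H^{-1}\partial_i\partial_j\mu,\ H^{-1}\partial_i\partial_jH)_{i,j}.$$

Since $|H^{-1}-H'^{-1}|\le C|H-H'|$, the array $Q$ satisfies (B.1). By (A.2), $G$ is linear in $Q$. The Hessian is a polynomial of degree at most two in $e$ and at most two in $Q$, and $V_t$ is quadratic in $G$. The assertions follow, the one on $U_t$ being immediate.

(2) Write $x_t=\mu(z_{t-1};\theta_t)+H(z_{t-1};\theta_t)\varepsilon_t$. Consider the residual $e$ at $\vartheta\in\Theta_r$, computed from either the full or the truncated past. It is $O((1+|\varepsilon_t|)W)$. Its Lipschitz constants are:

- $C(1+|\varepsilon_t|)\bar W$ in $\theta_t$, and in the past with respect to $|\cdot|_\omega$;
- $C(1+|\varepsilon_t|)W^2$ in $\vartheta$.

Also $\log|\det H|$ is Lipschitz on $\{|H^{-1}|\le C\}$, because $|\det(H'^{-1}H)|\le(1+C|H-H'|)^m$. Insert these bounds in $\ell=-|e|^2/2-\log|\det H|$. For the last assertion, use $|z_{t-1}-z_{t-1}^c|_\omega=\sum_{j\ge t}\omega_j|x_{t-j}|$.

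(3) By the same bounds and (A.2), truncation changes the gradient on $\mathcal N$ by at most

$$R_t=C(1+|\varepsilon_t|)^2W_t^3\sum_{j\ge t}\chi_j|x_{t-j}| .$$

These satisfy $\sum_tER_t\le C\sum_jj\chi_j<\infty$.

With the full past, the residual at $\theta_t+\delta$ is $\varepsilon_t+O(|\delta|(1+|\varepsilon_t|)W_t)$. There are two cases.

- If $|\delta|W_t\le1$, the polynomial form of the Hessian shows that it differs from $J_t$ by at most $C|\delta|(1+|\varepsilon_t|)^2W_t^3$.
- If $|\delta|W_t>1$, both Hessians are at most $C|\delta|^2(1+|\varepsilon_t|)^2W_t^4$.

In either case the difference is at most $C|\delta|U_t$. Integrate along the segment from $\theta_t$ to $\theta_t+\delta$. ∎

**Proof of Lemma B.3.** Choose $A\ge1$ so that the two maxima are at most $Ay$ and $Av$ with probability close to one. Apply Lemma B.6 with $x=\lambda Ay$ to each coordinate, sign and interval. The union bound is $CT^2\{ev/(\lambda y^2)\}^\lambda$. Take $\lambda=3L$ in the first case and $\lambda=\max(e,3/c)$ in the second. ∎

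**Proof of Lemma B.4.** We use Lindeberg's method. Let $V_t'$ be the conditional covariance of $\zeta_t'$, so that $EV_t'=I_k$ and $\|V_t'\|_2\le C$. Resample all innovations up to time $t-l$. Then (2.1) and (B.2) give

$$\|E(V_t'\mid\mathcal F_{t-l})-I_k\|_1\le C\sum_j\frac{\chi_j}{1+(l-j)_+}\le\frac Cl . \tag{B.3}$$

Let $f$ have second and third derivatives bounded by one. Put $F_t(x)=Ef(x+\sqrt{1-t/b}\,Y)$ and $X_t=b^{-1/2}\sum_{1\le i\le t}\zeta_i'$, with $X_t=0$ for $t\le0$. Replace the summands by Gaussian ones, one at a time. Since third moments are bounded, Taylor's formula gives

$$Ef(X)-Ef(Y)=\frac1{2b}\sum_{t=1}^bE\operatorname{tr}\{(V_t'-I_k)\nabla_x^2F_t(X_{t-1})\}+O(b^{-1/2}).$$

Replacing $X_{t-1}$ by $X_{t-l}$ costs $O(\sqrt{l/b})$ by the Cauchy–Schwarz inequality. What remains is $O(1/l)$ by (B.3). With $l=\lceil b^{1/3}\rceil$, the total is $O(b^{-1/3})$.

Now let $f$ be 1-Lipschitz, and convolve it with $N(0,\sigma^2I_k)$, where $\sigma=b^{-1/9}$. This changes $f$ by $O(\sigma)$ and makes its second and third derivatives $O(\sigma^{-2})$. Hence $|Ef(X)-Ef(Y)|\le Cb^{-1/9}$.

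Kantorovich duality provides a coupling with $\|X-Y\|_1\le Cb^{-1/9}$. Burkholder's inequality gives $\|X\|_3\le C$. Conclude by $\|\cdot\|_2\le\|\cdot\|_1^{1/4}\|\cdot\|_3^{3/4}$. ∎

**Proof of Lemma B.5.** Put $y=\sqrt n/L$ and $b=\lceil T^{3/10}\rceil$. Since $n\ge T^{4/r}L^2$ eventually, we have $T^{2/r}\le y$.

Divide time into blocks $(ib,(i+1)b]$. For block $i$, run the process frozen at $\tau_{ib}$. Drive it by the actual innovations after time $ib$, and by a fresh independent sequence up to time $ib$. Define $\zeta_t'$ on the block from this process, as in Lemma B.4.

Different blocks of $(\zeta_t')$ are independent. Once the fresh sequences are added to $\mathcal F_0$, both $\zeta_t$ and $\zeta_t'$ are martingale differences. They are bounded in $L^{r/2}$, so their maxima are $O_P(y)$. We now apply the second case of Lemma B.3 three times.

*Step 1: the cost of restarting.* By (2.1), (B.1) and the summation in (B.3), the conditional variance of $\zeta_t-\zeta_t'$ has $L^{r/4}$ norm at most $C\{(t-ib)^{-1}+b/T\}^2$. These bounds sum to $O(1)$ over a block, and so to $O(n/b)$ over an interval of length $O(n)$.

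Every interval of length $2n$ lies in one of $O(1/h)$ intervals of length $4n$. The largest sum of conditional variances is therefore $O_P(h^{-4/r}n/b)$. This is $O_P(nT^{-1/20})$, because

$$h^{-4/r}\le T^{(4/r)(1-4/r)}\le T^{1/4}.$$

Hence the sums of $\zeta_t-\zeta_t'$ over intervals of length at most $2n$ are uniformly $O_P(y)$.

*Step 2: fluctuations within blocks.* The conditional variances of $\zeta_t'$, summed over a block, have $L^{r/2}$ norm $O(b)$. Their maximum over blocks is $O_P((T/b)^{2/r}b)$. This is $O_P(nT^{-1/40})$, because $n\ge T^{4/r}$ and $r\le8$. Hence the sums of $\zeta_t'$ over subintervals of blocks are uniformly $O_P(y)$.

*Step 3: complete blocks.* Use Lemma B.4, independently for each block, to couple its sum with an $N(0,bI_k)$ vector. Join these vectors by independent Brownian bridges to form $\mathbb B$. The oscillation of $\mathbb B$ within blocks is uniformly $O_P(\sqrt{bL})$, which is $O_P(y)$.

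The coupling errors are independent and centered, with variances $O(b^{1-1/18})$. Their maximum is $O_P(y)$ by Step 2 and the bound on $\mathbb B$. Over an interval of length $2n$, their variances sum to $O(nT^{-1/60})$. Hence their sums over such intervals are uniformly $O_P(y)$.

Every interval consists of complete blocks and at most two incomplete ones, so the three steps prove the lemma. ∎
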